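# WITHOUT ITS HESSIAN SAFEGUARD, WORKING SET SQP CAN FAIL ON AN OPEN SET OF STRONGLY CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP algorithm of Zhou and Tits for minimax problems with many objectives computes its search directions from a small working set. As a safeguard, it leaves the Hessian approximation unchanged after a very short step caused by an objective outside that set. We show that the safeguard cannot be removed. Without it, the basic algorithm (smallest admissible working sets, no second order correction) converges to a non-KKT point for an open set of initial data and of problems with four strongly convex quadratic objectives in three variables. This holds for BFGS updates and for exact Hessians, for all line search parameters, and with matrices that stay arbitrarily close to the identity. Nor can the safeguard be replaced by retaining the objectives of the last $m$ iterations. For every $m$, the BFGS version fails on a strongly convex quadratic problem in two variables, if the line search reports the first objective that violates its test. In contrast, with bounded, uniformly positive definite matrices and compact level sets, no safeguard is needed in one variable, and $m=n+1$ suffices for generic problems in $n$ variables.

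**Key words.** continuous minimax, sequential quadratic programming, working set, BFGS update, global convergence, counterexample.

**AMS(MOS) subject classifications.** 49M37, 65K05, 90C34, 90C47, 90C53

## 1. Introduction.

Discretization of a continuous minimax problem leads to

$$(P)\qquad \text{minimize}\quad \Phi(x):=\max_{\omega\in\Omega}\phi_\omega(x),\qquad x\in\mathbb R^n,$$

where the finite set $\Omega$ may be very large. Han's SQP method [3] uses every gradient at every iteration, and it converges globally for any bounded, uniformly positive definite sequence of Hessian approximations $H_k$. Working set methods use few gradients. Panier and Tits [8] showed, for a first order method, that three kinds of indices suffice: the current maximizers, those that were binding in the last subproblem, and those that blocked the last line search. As in bundle methods [4], progress during a run of short steps is then measured in a fixed metric.

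Zhou and Tits [12] combined this scheme with variable matrices $H_k$. They noted that a blocking objective might be of no use once the metric has changed. They therefore set $H_{k+1}=H_k$ whenever a step shorter than a threshold $\delta$ is caused by an objective outside the working set. The device was carried over to constrained problems in [5], and variable metric bundle methods also restrict updates during null steps (see, *e.g.*, [6]). No example in [12] shows that the safeguard is needed, and we know of none elsewhere. One could hope that it only guards against sequences $\{H_k\}$ that no actual update produces, or against exceptional starting points, or that a longer memory would make it superfluous.

In this paper we show that none of these is the case.

- Without the safeguard, the algorithm fails on an *open set* of strongly convex quadratic problems in $\mathbb R^3$ and of initial data, with BFGS updates or with exact Hessians (Theorem 3.4). From the second iteration on, each working set omits just one objective.
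- For every $m$, the BFGS version fails on a strongly convex quadratic problem in $\mathbb R^2$ even if the objectives of the last $m$ iterations are retained (Theorem 3.6). Here the line search reports the first violating objective, a choice that [12] allows.
- The second result cannot hold in $\mathbb R^1$, and for $m\ge n+1$ it cannot hold on an open set of problems (Theorem 3.8). With the safeguard, the BFGS version solves every strongly convex quadratic problem (Proposition 3.9).

Jamming at a nonstationary point is a classical phenomenon [10]. Periodic counterexamples for BFGS on smooth nonconvex functions are due to Dai [2] and Mascarenhas [7]. Closest to our work is that of Xie [11], where BFGS is applied directly to a convex nonsmooth function and follows a self-similar cycle to a nonstationary point. The passage from a cycle to a strongly convex example through the stable manifold of a rescaled return map, used in §3.2, also appears there. In [11] the gradient jumps across kinks and the matrices degenerate. Here the update sees only a smooth, strongly convex Lagrangian, and the matrices stay close to the identity. In §3.1 the cycle is moreover attracting.

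The algorithm is stated in §2 and analyzed in §3. Implementation issues are discussed in §4, and §5 contains final remarks. Three proofs are deferred to an appendix, §6.

## 2. Preliminaries and Algorithm Statement.

The global convergence theory of [12] rests on the following hypotheses. All runs constructed below satisfy them.

*Assumption 1.* Each $\phi_\omega$ is continuously differentiable.

*Assumption 2.* The level sets of $\Phi$ are compact.

*Assumption 3.* There are $\sigma_1,\sigma_2>0$ with $\sigma_1I\preceq H_k\preceq\sigma_2I$ for all $k$.

Let $\Omega_{max}(x)=\{\omega:\phi_\omega(x)=\Phi(x)\}$. A point $x$ is a *KKT point* if $0\in\operatorname{conv}\{\nabla\phi_\omega(x):\omega\in\Omega_{max}(x)\}$.

**Algorithm 2.1** ([12]).

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\delta\in[0,1)$.

*Data.* $x_0$, $H_0\succ0$, $\Omega_0\supseteq\Omega_{max}(x_0)$.

*Step 1. Search direction and step length.* Let $d_k$ minimize
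$$\tfrac12\langle d,H_kd\rangle+\max_{\omega\in\Omega_k}\{\phi_\omega(x_k)+\langle\nabla\phi_\omega(x_k),d\rangle\},$$
with multipliers $\mu_{k,\omega}$. Stop if $d_k=0$. Set $q_k=\langle d_k,H_kd_k\rangle$, and let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$\phi_\omega(x_k+td_k)\le\Phi(x_k)-\alpha tq_k\qquad\forall\omega\in\Omega.\tag{2.1}$$

*Step 2. Updates.* Set $x_{k+1}=x_k+t_kd_k$ and $\Omega_k^b=\{\omega\in\Omega_k:\mu_{k,\omega}>0\}$. If $t_k<1$, choose a *blocker* $\bar\omega_k$, that is, an index violating (2.1) at $t=t_k/\beta$. Choose
$$\Omega_{k+1}\supseteq R_{k+1}:=\Omega_{max}(x_{k+1})\cup\Omega_k^b\cup\{\bar\omega_k\},$$
the last set being omitted if $t_k=1$. If $t_k\le\delta$ and $\bar\omega_k\notin\Omega_k$, set $H_{k+1}=H_k$. Otherwise update $H_k$. □

For $\delta>0$, under Assumptions 1–3, every accumulation point is a KKT point [12, Theorem 3.9]. The choice $\delta=0$ removes the safeguard. We set $R_0=\Omega_0$ and say that the working sets have *memory at most* $m$ if $\Omega_k\subseteq\bigcup_{k-m\le i\le k}R_i$ for all $k$.

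The direction and multipliers are characterized by

$$H_kd_k+\sum_{\omega\in\Omega_k}\mu_{k,\omega}\nabla\phi_\omega(x_k)=0,\qquad\mu_{k,\omega}\ge0,\qquad\sum_{\omega\in\Omega_k}\mu_{k,\omega}=1,\tag{2.2}$$

where $\mu_{k,\omega}>0$ only if $\omega$ attains the maximum in Step 1. Consequently

$$\phi_\omega(x_k)+\langle\nabla\phi_\omega(x_k),d_k\rangle\le\Phi(x_k)-q_k\qquad\forall\omega\in\Omega_k.\tag{2.3}$$

For quadratic objectives let $W_k=\sum_\omega\mu_{k,\omega}\nabla^2\phi_\omega$ be the Hessian of the Lagrangian. The *exact Hessian update* is $H_{k+1}=W_k$. The *BFGS update* is $H_{k+1}=\mathcal B(H_k,d_k,W_kd_k)$, where

$$\mathcal B(H,d,y)=H-\frac{Hdd^TH}{\langle d,Hd\rangle}+\frac{yy^T}{\langle y,d\rangle}.$$

This is the usual formula, since $t_k$ cancels. Powell's modification [9], used in [12], acts only if $\langle y,d\rangle<0.2\langle d,Hd\rangle$, which never happens in our examples. With either update, the algorithm is invariant under linear changes of variables.

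## 3. Convergence Analysis.

### 3.1. Failure on an open set.

Write $x=(\xi,z)\in\mathbb R^2\times\mathbb R$. With indices taken modulo 3, let

$$u_j=(\cos\tfrac{2\pi j}3,\sin\tfrac{2\pi j}3),\qquad w_j=\tfrac13(u_{j+1}-u_{j-1}).$$

Then $\langle u_j,w_j\rangle=0$, $\|w_j\|^2=\frac13$, $\langle u_{j\pm1},w_j\rangle=\pm\frac12$, and $w_j-u_j=w_{j+1}+u_{j+1}$. For small $\epsilon>0$ define

$$\bar H_j=\begin{bmatrix}I&\epsilon(w_j+u_j)\\ \epsilon(w_j+u_j)^T&1+\epsilon^2/3\end{bmatrix},\qquad\bar d_j=(\epsilon w_j,-1).$$

Direct computation gives

$$\bar H_j\bar d_j=-(\epsilon u_j,1),\qquad\bar H_{j+1}\bar d_j=(\epsilon u_j,-1),\qquad\mathcal B(\bar H_j,\bar d_j,\bar H_{j+1}\bar d_j)=\bar H_{j+1}.\tag{3.1}$$

Thus each update reflects the off-diagonal block in the line orthogonal to $u_j$, and three updates restore the matrix. Let

$$B_j=\bar H_{j+1}-\tilde u_j\tilde w_j^T-\tilde w_j\tilde u_j^T,\qquad\tilde u_j=(u_j,0),\quad\tilde w_j=(w_j,\epsilon/3),$$

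in the BFGS case, and let $B_j=\bar H_{j+1}$ in the exact Hessian case. In both cases $B_j\bar d_j=\bar H_{j+1}\bar d_j$, and $B_j\succ0$ for small $\epsilon$. The two extra terms serve to make the BFGS cycle stable.

With $c=1-\alpha/2$ and $L$ large, the reference problem has $\Omega=\{*,0,1,2\}$ and

$$\phi_*(x)=z,\qquad\phi_j(x)=\frac{2L}\epsilon\langle u_j,\xi\rangle+(1-c)z+\frac L{\epsilon^2}\langle x,B_jx\rangle.\tag{3.2}$$

The intended behavior is that, at iteration $k$, objectives $*$ and $k$ are binding and objective $k+1$ is the blocker.

Consider the subproblem at $x=0$ with $*$ and $j$ binding. Write the multiplier of $j$ as $\epsilon^2\nu/(2L)$. Then the Hessian of the Lagrangian is $\nu B_j$, and $d=(d_\xi,d_z)$ and $\nu$ solve

$$Hd=-\Big(\epsilon\nu u_j,\ 1-\frac{\epsilon^2c\nu}{2L}\Big),\qquad\langle u_j,d_\xi\rangle=\frac{\epsilon c}{2L}d_z.\tag{3.3}$$

Let $\mathcal R$ be the rotation by $2\pi/3$ about the $z$-axis. Let $F_L(H)=\mathcal R^TH_+\mathcal R$, where $H_+$ is the update of $H$ obtained from (3.3) with $j=0$. This map is smooth in $(H,1/L)$, including at $1/L=0$. By (3.1), $\bar H_0$ is a fixed point of $F_\infty$, with $d=\bar d_0$ and $\nu=1$.

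LEMMA 3.1. *For either update and all small $\epsilon>0$, the Jacobian of $F_\infty$ at $\bar H_0$ has spectral radius less than one.*

*Proof.* See the appendix. □

Fix such an $\epsilon$. By the Implicit Function Theorem, for large $L$ the map $F_L$ has a fixed point $H^L$ near $\bar H_0$, at which the spectral radius is still less than one. Let $d^L_j$ solve (3.3) with $H=H_j^L:=\mathcal R^jH^L\mathcal R^{-j}$, and let $-v$ be its last component, which does not depend on $j$. As $L\to\infty$, $d_j^L\to\bar d_j$ and $v\to1$.

Let $\ell_j=\phi_j-\phi_*$, and let a prime denote the derivative at $x=0$ along $d_j^L/v$. Since $\nabla(\ell_0+\ell_1+\ell_2)(0)=(0,-3c)$, we have

$$\phi_*'=-1,\quad\ell_j'=0,\quad\ell_{j+1}'=\Lambda+3c,\quad\ell_{j-1}'=-\Lambda,\quad\langle d_j^L,H_j^Ld_j^L\rangle/v=1,\tag{3.4}$$

for a number $\Lambda$ with $\Lambda/L\to1$.

LEMMA 3.2. *Let $\delta=0$ and let $L$ be large. There are arbitrarily small open neighborhoods $U_j$ of $H_j^L$, and $\rho>0$, with the following property. Let the objectives be convex quadratics whose coefficients are within $\rho$ of those in (3.2). Suppose that $\|x_k\|\le\rho$, $H_k\in U_k$ and $\{*,k\}\subseteq\Omega_k\subseteq\{*,k-1,k\}$. Then:*

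*(i) the multipliers are unique, $\Omega_k^b=\{*,k\}$, $\|d_k\|\le2v$ and $H_{k+1}\in U_{k+1}$;*

*(ii) with $j=k$, and with $d_k,H_k$ in place of $d_j^L,H_j^L$, the equalities (3.4) hold up to errors of at most $\alpha/16$, at every point of the ball $\|x\|\le\rho$;*

*(iii) $\partial\phi_\omega/\partial z>0$ on that ball, for all $\omega$.*

*Proof.* For the reference problem at $x=0$ and $H=H_k^L$, the multipliers of $*$ and $k$ are positive, their gradients differ, and the linearization of objective $k-1$ is strictly below the maximum. These facts persist under small changes of the coefficients, of $x_k$ and of $H_k$. Hence $d_k$ and $H_{k+1}$ depend smoothly on these data.

Choose a norm in which the Jacobian of $F_L$ at $H^L$ has norm less than one. Let $U_0$ be a small ball about $H^L$ in that norm, and let $U_j=\mathcal R^jU_0\mathcal R^{-j}$. Then $F_L$ maps $U_0$ into a strictly smaller concentric ball, which gives (i) for small $\rho$. Claims (ii) and (iii) follow by continuity. □

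It remains to show that the line search never lets the next blocker into the working set, although the step lengths need not follow any periodic pattern. Let $G_k=-(\ell_0+\ell_1+\ell_2)(x_k)$ and $\kappa=\beta^3/128$.

LEMMA 3.3. *In the setting of Lemma 3.2, with $L$ large enough, let $H_0\in U_0$, $\Omega_0=\{*,0\}$ and $\Omega_k=R_k$. Suppose that*

$$\ell_j(x_0)<0\ \ \forall j,\qquad\ell_1(x_0)<-G_0/4,\qquad G_0<v,\qquad\|x_0\|+2G_0<\rho.\tag{3.5}$$

*Then, for every $k$, the hypotheses of Lemma 3.2 hold, $\ell_{k+1}(x_k)<0$, $t_k<1$, and $k+1$ is the only possible blocker. Moreover,*

$$vt_k\ge\kappa G_k/\Lambda,\qquad0<(1-6/\Lambda)G_k\le G_{k+1}\le G_k-2vt_k.\tag{3.6}$$

*Proof.* See the appendix. □

THEOREM 3.4. *Let $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\eta>0$ and $\delta=0$. Fix either the BFGS or the exact Hessian update, and let $\Omega_0=\{*,0\}$ and $\Omega_k=R_k$. There is a nonempty open set of data, consisting of the coefficients of four strongly convex quadratics $\phi_*,\phi_0,\phi_1,\phi_2$ on $\mathbb R^3$, of $x_0$ and of $H_0$, for which $\{x_k\}$ converges to a point that is not a KKT point, while $\|H_k-I\|\le\eta$ for all $k$. The set contains data with $H_0=I$.*

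*Proof.* For the reference problem and $x_0=(0,z_0)$, the three numbers $\ell_j(x_0)$ coincide and equal $-cz_0+O(z_0^2)$. So (3.5) holds for small $z_0>0$, and it holds for all nearby data. Restrict the data further by the open condition $\nabla^2\phi_*\succ0$.

By (3.6), $\sum t_k<\infty$. Hence $\{x_k\}$ converges to a point of the ball $\|x\|\le\rho$. By Lemma 3.2(iii), that ball contains no KKT point.

The sets $U_j$ are as close to $I$ as desired when $\epsilon$ is small and $L$ is large. Finally, a linear change of variables close to the identity turns a chosen $H_0$ into $I$. □

### 3.2. Failure with long memory.

To defeat a long memory, we let the iterates cross a valley in the plane repeatedly. On each side they take so many short steps that the objectives of the other side are forgotten. The cycle need not be attracting, so we use the following standard form of the stable manifold theorem.

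LEMMA 3.5. *Let $F(p,t)$ be twice continuously differentiable near $(0,0)\in\mathbb R^r\times\mathbb R$, with values in $\mathbb R^r$ and $F(0,0)=0$. There is a constant $C$ such that, for every small $t>0$, some sequence with $p_{i+1}=F(p_i,\beta^it)$ satisfies $\|p_i\|\le Ct$ for all $i\ge0$.*

*Proof.* See the appendix. □

THEOREM 3.6. *Let $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\eta>0$, $\delta=0$, and let $m\ge2$ be an integer. There are an ordered list of $2m+3$ strongly convex quadratics on $\mathbb R^2$ and data $x_0,H_0,\Omega_0$ with the following property. Let the BFGS update be used, and let $\bar\omega_k$ be the first violating index in the list. Then, for all admissible working sets with memory at most $m$, $\{x_k\}$ converges to a point that is not a KKT point, while $\|H_k-I\|\le\eta$ for all $k$.*

*Proof.* Write $x=(\xi,z)$, $e=(0,1)$ and $S=\operatorname{diag}(-1,1)$. In this proof the $w_j$ are scalars: $w_0=W$, and $w_j=m+2-j$ for $1\le j\le m+1$. We choose, in this order, $W$ large, $\gamma$ small, $\epsilon$ small, $\gamma'$ small, and $L$ large.

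*(a) The matrices.* Let $a(w)=(1,\epsilon w)$. A matrix $H\succ0$ is determined by the parabola
$$Q_H(w)=\langle a(w),H^{-1}a(w)\rangle=C+\lambda\epsilon^2(w-h)^2,\qquad C,\lambda>0,$$
and we write $H=[C,h,\lambda]$. If $d$ is parallel to $(\epsilon w,-1)$, then

$$Q_H(w)=Q_{H'}(w)\quad\Longrightarrow\quad\mathcal B(H,d,H'd)=H'.\tag{3.7}$$

Indeed, the BFGS update preserves the inverse quadratic form on $d^\perp=\mathbb Ra(w)$, and the updated inverse maps $H'd$ to $d$. In the plane these two conditions determine the matrix.

Let $\bar H_0=[1,W,1]$, $\bar H_{m+1}=S\bar H_0S=[1,-W,1]$, and $\bar d_0=-\bar H_0^{-1}e=(\epsilon W,-1)$. Let $A_*=\operatorname{diag}(\gamma',1-\gamma)$ and $\bar H_1=\mathcal B(\bar H_0,\bar d_0,A_*\bar d_0)$. For $\gamma'=0$, this gives $\bar H_1=[1,W,1/(1-\gamma)]$.

Let $\bar H_2=\dots=\bar H_m=[C,h,1]$, where $C$ and $h$ are determined by
$$Q_{\bar H_2}(w_1)=Q_{\bar H_1}(w_1),\qquad Q_{\bar H_2}(w_m)=Q_{\bar H_{m+1}}(w_m).$$
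For $\gamma=\gamma'=0$, these equations give $h=W(w_1+w_m)/(w_1-w_m)>W$ and $C=1+O(\epsilon^2)$. So, with our choice of parameters, $\bar H_k=[C_k,h_k,\lambda_k]$ has $h_k>w_k$ for $1\le k\le m$. All these matrices are close to $I$, and $\bar H_k=I+O(\epsilon)$ for $k\ge2$.

For $0\le k\le m$ set $\nu_k=\lambda_k\epsilon(h_k-w_k)/Q_{\bar H_k}(w_k)$. Then $\nu_0=0$, $\nu_k>0$ for $k\ge1$, and

$$\bar d_k:=-\bar H_k^{-1}(e+\nu_ka(w_k))=s_k(\epsilon w_k,-1),\qquad s_k=\langle\bar d_k,\bar H_k\bar d_k\rangle\in[\tfrac12,2].\tag{3.8}$$

By (3.7), $\mathcal B(\bar H_k,\bar d_k,\bar H_{k+1}\bar d_k)=\bar H_{k+1}$ for $1\le k\le m$.

*(b) The objectives.* Define $X_k=(\epsilon\zeta_k,z_k)$, $0\le k\le m+1$, by $X_{k+1}=X_k+\bar d_k$ and $X_{m+1}=\beta SX_0$. Thus
$$z_0=\frac1{1-\beta}\sum_{k=0}^ms_k,\qquad\zeta_0=-\frac1{1+\beta}\sum_{k=0}^ms_kw_k.$$
The $z_k$ are positive and bounded independently of $W$. Hence, for large $W$, $\zeta_0<-w_1z_0$, and $\zeta_k>w_1z_k$ for $k\ge1$.

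For $1\le j\le m+1$ let
$$\psi_j^\pm(x)=(\pm\xi/\epsilon+w_jz)/b_j,\qquad b_j=\zeta_j+w_jz_j>0.$$
Along $\bar d_k$, the function $\psi_j^+$ increases if $k<j$, is constant if $k=j$, and decreases if $k>j$. Every $\psi_j^-$ decreases along every $\bar d_k$. Since $\psi_j^+(X_j)=1$, it follows that:

- for $k\ge1$, $\max_{j,\pm}\psi_j^\pm(X_k)=1$, attained only by $\psi_k^+$ and, if $k\ge2$, by $\psi_{k-1}^+$;
- $\max_{j,\pm}\psi_j^\pm(X_0)=1/\beta$, attained only by $\psi_m^-$ and $\psi_{m+1}^-$, and $\psi_1^+(X_0)<0$.

In both cases,

$$\psi_{k+1}^+(X_k+\bar d_k/\beta)>\max_{j,\pm}\psi_j^\pm(X_k),\qquad0\le k\le m.\tag{3.9}$$

For $k=0$ this holds because the left side equals $1/\beta-(1/\beta-1)\psi_1^+(X_0)$.

For $1\le j\le m$, let $\theta_j=\epsilon\nu_jb_j/L\in(0,1)$ and $A_j=(\bar H_{j+1}-(1-\theta_j)A_*)/\theta_j$. These matrices are positive definite because $\epsilon\ll\gamma$. Let $A_{m+1}=I$. The objectives are
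$$\phi_*=z+\tfrac12\langle x,A_*x\rangle,\qquad\phi_j^+=z+L\psi_j^++\tfrac12\langle x,A_jx\rangle,\qquad\phi_j^-(x)=\phi_j^+(Sx),$$
listed in the order $\phi_*,\phi_1^+,\dots,\phi_{m+1}^+,\phi_1^-,\dots,\phi_{m+1}^-$. At the origin, all gradients have a positive last component. So the origin is not a KKT point.

*(c) The orbit.* Define a *sweep* to be the following $m+1$ steps, numbered $0,\dots,m$, all with the same step length $t$. Step 0 treats only $\phi_*$ as binding. Step $k\ge1$ treats $\phi_*$ and $\phi_k^+$ as binding. Each step is followed by the BFGS update.

Write $x=tX$. If a sweep takes $(tX,H)$ to $(tX',H')$, set $F(X,H,t)=(SX'/\beta,SH'S)$. This map is smooth near $(X_0,\bar H_0,0)$. At $t=0$ and $(X,H)=(X_0,\bar H_0)$, (3.8) shows that step $k$ has direction $\bar d_k$. For $k\ge1$ the multiplier of $\phi_k^+$ is $\theta_k$, and the Hessian of the Lagrangian is $\bar H_{k+1}$. Hence $F(X_0,\bar H_0,0)=(X_0,\bar H_0)$.

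Apply Lemma 3.5 with $t$ a small power of $\beta$. Since the problem is symmetric under $S$, we obtain an infinite sequence of sweeps, every second one reflected, with step lengths $t,\beta t,\beta^2t,\dots$. In rescaled variables, all of them are within $O(t)$ of the reference sweep. In particular $x_k\to0$, and $H_k$ stays close to $I$.

*(d) The orbit is the run of the algorithm.* Take $\Omega_0=\{*\}\cup\Omega_{max}(x_0)$. We argue by induction, and by symmetry we consider step $k$ of an unreflected sweep. The required sets $R_i$ at steps $1,\dots,m$ of the preceding sweep contain only $\phi_*$ and objectives $\phi_j^-$. Since the memory is at most $m$, the working set therefore contains no $\phi_j^+$ with $j>k$. It does contain $\phi_*$ and, if $k\ge1$, $\phi_k^+$. In the limit $t\to0$, all its other members have strictly smaller slope along $\bar d_k$ than $\phi_*$. So the prescribed direction and multipliers are those of Step 1.

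Divide (2.1) by the current step length and let $t\to0$. This gives the same test for the linear parts of the objectives at $X_k$, with rescaled steps $1$ and $1/\beta$ as the relevant trials.

- At step $1$, the maximum of the linear parts drops by at least $s_k>\alpha s_k$. The step is accepted.
- At step $1/\beta$, $\phi_{k+1}^+$ violates the test, by (3.9) and because $L$ is large. By convexity it also violates the test at all longer steps.
- The objectives preceding $\phi_{k+1}^+$ in the list have slope at most $-s_k$, and pass the test at step $1/\beta$.

These inequalities are strict, so they hold for small $t$. Thus the step length is the prescribed one and the blocker is $\phi_{k+1}^+$. By (b), the next required set consists of $\phi_*$, $\phi_{k+1}^+$ and, if $k\ge1$, $\phi_k^+$. This completes the induction. □

### 3.3. Cases in which convergence is retained.

We now show that the two theorems cannot be strengthened in certain directions.

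LEMMA 3.7. *Let Assumptions 1–3 hold, and let $x^*$ be an accumulation point of $\{x_k\}$ that is not a KKT point. Then $x_k\to x^*$, $t_k\to0$, and $\|d_k\|$ is bounded away from zero. For large $k$, $\bar\omega_k\in\Omega_{max}(x^*)\setminus\Omega_k$, and*

$$\langle\nabla\phi_{\bar\omega_k}(x^*),d_k\rangle\ge-\alpha q_k-o(1),\qquad\langle\nabla\phi_\omega(x^*),d_k\rangle\le-q_k+o(1)\quad\forall\omega\in\Omega_k\cap\Omega_{max}(x^*).\tag{3.10}$$

*Proof.* There is a ball about $x^*$ on which $\|d_k\|\ge r>0$. Otherwise, passing to the limit in (2.2) would show that $x^*$ is a KKT point. On this ball,
$$\Phi(x_k)-\Phi(x_{k+1})\ge\alpha\sigma_1r\|x_{k+1}-x_k\|.$$
Since $\Phi(x_k)$ decreases to $\Phi(x^*)$, the sequence is eventually trapped in the ball and has finite length. Hence $x_k\to x^*$ and $t_k\to0$.

The directions are bounded, by (2.2). So the rejected trial points $x_k+t_kd_k/\beta$ tend to $x^*$, and $\bar\omega_k\in\Omega_{max}(x^*)$ for large $k$. The first inequality in (3.10) follows from the violation of (2.1), and the second from (2.3). Together they give $\bar\omega_k\notin\Omega_k$ for large $k$. □

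THEOREM 3.8. *Let $\delta=0$ and let Assumptions 1–3 hold. Every accumulation point is a KKT point in each of the following cases:*

*(i) $n=1$;*

*(ii) $|\Omega_{max}(x)|\le m$ for all $x$, and each working set contains the blockers of the preceding $m$ iterations.*

*For almost every choice of constants added to the objectives, $|\Omega_{max}(x)|\le n+1$ for all $x$.*

*Proof.* Suppose that $x^*$ is as in Lemma 3.7.

In case (i), the derivatives of the active objectives at $x^*$ all have the same sign, say positive. Then $d_k<0$ for large $k$, by (2.3). Apply the first inequality in (3.10) at iteration $k$, and the second at iteration $k+1$ with $\omega=\bar\omega_k$. This gives
$$H_{k+1}|d_{k+1}|-o(1)\le\phi_{\bar\omega_k}'(x^*)\le\alpha H_k|d_k|+o(1).$$
Hence $d_k\to0$, a contradiction.

In case (ii), any $m+1$ consecutive late blockers are distinct members of $\Omega_{max}(x^*)$, again a contradiction.

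For the last claim, take any $n+2$ objectives. The differences between the first and the others define a $C^1$ map from $\mathbb R^n$ to $\mathbb R^{n+1}$. Its image has measure zero, so almost no choice of constants makes these objectives equal at a point. □

Finally, we check that the safeguard does repair the BFGS examples. This is not immediate from [12], where Assumption 3 is a hypothesis.

PROPOSITION 3.9. *Let $\delta>0$, let the objectives be strongly convex quadratics, and let the unmodified BFGS update be used. Then Algorithm 2.1 stops at, or converges to, the solution of $(P)$.*

*Proof.* If only finitely many updates occur, Assumption 3 holds and [12, Theorem 3.9] applies.

Otherwise we use [1, Theorem 2.1]. It states that if $\langle y,d\rangle/\|d\|^2$ is bounded away from zero and $\|y\|^2/\langle y,d\rangle$ is bounded over all BFGS updates, then there are $r_1,r_2>0$ such that $q_k\ge r_1\|d_k\|^2$ and $\|H_kd_k\|\le r_2\|d_k\|$ at a fixed fraction of them.

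At such an update, either $t_k>\delta$ or $\bar\omega_k\in\Omega_k$. In the second case, (2.3) gives $t_k\ge2\beta(1-\alpha)r_1/\max_\omega\|\nabla^2\phi_\omega\|$. Since $\sum t_kq_k<\infty$, both $d_k$ and $H_kd_k$ tend to zero along these updates. By (2.2), the minimizer is an accumulation point. Since $\Phi(x_k)$ decreases, it is the limit. □

## 4. Implementation issues.

The code CFSQP described in [12] enlarges $R_k$ by nearly active left local maximizers, and it puts the first and last objectives in $\Omega_0$. These heuristics do not prevent the failure in Theorem 3.4. List the objectives as $\phi_*,\phi_1,\phi_*,\phi_2,\phi_*,\phi_0$. The copies of $\phi_*$ affect neither the directions nor the updates, and the end points supply the set $\{*,0\}$. By Lemma 3.3 the next blocker always lies below $\phi_*$, so it is never a left local maximizer. CFSQP also uses a second order correction, which our results do not cover.

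Since $\eta$ is arbitrary in both theorems, the safeguard cannot be replaced by a fixed positive bound on $\|H_{k+1}-H_k\|$, or by a bound greater than one on the condition number.

The threshold $\delta$ has a cost. On the problems of Theorem 3.4, (3.6) bounds $t_k$ below by a geometric sequence. The safeguarded algorithm thus follows the failing run for at least a constant multiple of $\log(1/\delta)$ iterations as $\delta\to0$.

## 5. Conclusion.

The safeguard of [12] is needed for the BFGS and exact Hessian updates themselves, on an open set of strongly convex problems. A memory of $n+1$ blockers replaces it for generic problems. No memory based on a fixed number of recent iterations replaces it for all problems, already in the plane.

We do not know whether Theorem 3.4 holds for $n=2$. Nor do we know whether Theorem 3.6 holds in a fixed dimension when the most violated objective is taken as the blocker.

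## 6. Appendix: Proofs.

### 6.1. Proof of Lemma 3.1.

For exact Hessians, $F_\infty(H)=\nu(H)\bar H_0$, and $\nu$ is unchanged when $H$ is multiplied by a positive scalar. So the square of the Jacobian vanishes.

For BFGS, use the coordinates $(A,h,\sigma)$ defined by
$$H=\begin{bmatrix}A&\epsilon h\\ \epsilon h^T&\sigma\end{bmatrix}.$$
The upper left block of $B_k$ is $K_k=I-u_kw_k^T-w_ku_k^T$, so that $K_kw_k=w_k-u_k/3$. Its off-diagonal block is $\epsilon f_k$, with $f_k=w_k-4u_k/3$.

With $L=\infty$, the solution of (3.3) is $d=(\epsilon w,-1)/s$, where
$$Aw=h-s\nu u_k,\qquad\langle u_k,w\rangle=0,\qquad s=\sigma-\epsilon^2\langle h,w\rangle.$$
Set $y=K_kw-f_k$. The update is a smooth function of $(A,h,\sigma,\epsilon^2)$, given by

$$\begin{aligned}A_+&=A+\epsilon^2(\nu yy^T-\sigma\nu^2u_ku_k^T)+O(\epsilon^4),\\ h_+&=Aw-\nu y+O(\epsilon^2),\\ \sigma_+&=\nu+O(\epsilon^2).\end{aligned}\tag{6.1}$$

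On the cycle, $A=I$, $w=w_k$, $\nu=1$, $y=u_k$ and $\sigma=1+\epsilon^2/3$.

*The case $\epsilon=0$.* Let $E$, $p_k$ and $r_kw_k$ be the variations of $A$, $\nu$ and $w$ at step $k$. The matrix $E$ does not change from step to step, and the variation of $y$ is $r_k(w_k-u_k/3)$. By (6.1), the variations of $h$ and $\sigma$ after step $k$ are $Ew_k-(p_k-r_k/3)u_k$ and $p_k$. Linearizing $Aw=h-\sigma\nu u_k$, and using $w_{k-1}-w_k=-u_{k+1}$, we get
$$r_kw_k+(p_k+p_{k-1})u_k=-Eu_{k+1}-(p_{k-1}-r_{k-1}/3)u_{k-1}.$$

The three numbers $e_j=\langle u_{j+1},Eu_{j+2}\rangle$ are coordinates for $E$. Taking inner products with $u_k$ and with $3w_k=u_{k+1}-u_{k-1}$ yields

$$p_k=-e_{k-1}-\tfrac12p_{k-1}-\tfrac16r_{k-1},\qquad r_k=e_{k-1}+2e_k+\tfrac32p_{k-1}-\tfrac12r_{k-1}.\tag{6.2}$$

Thus, at $\epsilon=0$, the Jacobian of $F_\infty$ is block triangular. The $(h,\sigma)$ block has the eigenvalue $0$ and the two eigenvalues $(-1\pm i)/2$ of the homogeneous part of (6.2). The $A$ block permutes the $e_j$ cyclically, so its eigenvalues are the cube roots of unity $\chi$. These three eigenvalues are simple, and only they need further study.

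*First order in $\epsilon^2$.* The right eigenvector for $\chi$ corresponds to $e_j=\chi^j$, $p_k=p\chi^k$, $r_k=r\chi^k$, where by (6.2)

$$(\chi+\tfrac12)p=-1-\tfrac16r,\qquad(\chi+\tfrac12)r=1+2\chi+\tfrac32p.\tag{6.3}$$

The left eigenvector is the functional $\frac13\sum_j\chi^{-j}e_j$, which involves only $E$. By (6.1), step $0$ changes $E$, to first order, by
$$\epsilon^2\big[r(w_0u_0^T+u_0w_0^T)-\Theta u_0u_0^T\big],\qquad\Theta=\tfrac23r+(1+\chi^{-1})p.$$
So $e_0$, $e_{-1}$ and $e_1$ change by $\epsilon^2$ times $-\Theta/4$, $(\Theta+r)/2$ and $(\Theta-r)/2$, respectively. The perturbed eigenvalue is therefore $\chi(1+\epsilon^2g+O(\epsilon^4))$, where
$$g=\tfrac13\Big[-\tfrac14\Theta+\tfrac12\chi(\Theta+r)+\tfrac12\chi^{-1}(\Theta-r)\Big].$$

For $\chi=1$, (6.3) gives $p=-\frac45$ and $r=\frac65$. Hence $\Theta=-\frac45$ and $g=-\frac15$.

For $\chi=e^{2\pi i/3}$, it gives $p=4i/\sqrt3$ and $r=6$. Hence $\Theta=6+2i/\sqrt3$ and $g=-\Theta/4+i\sqrt3$, whose real part is $-\frac32$.

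The third eigenvalue is the conjugate of the second. All three thus lie inside the unit circle for small $\epsilon>0$. □

### 6.2. Proof of Lemma 3.3.

Let
$$\tau_k=vt_k,\qquad M_k=\Phi(x_k)-\phi_*(x_k)\ge0,\qquad a_k=M_k-\ell_{k+1}(x_k).$$
Fix an integer $T>3+192/(\alpha\kappa)$. Below, $\Lambda$ is taken large in terms of $\alpha$, $\beta$ and $T$ only. We prove by induction that the conclusions of the lemma hold together with

$$\|x_k-x_0\|\le G_0-G_k,\qquad M_k\le4TG_k/\Lambda,\qquad M_l=0\ \text{ for some }l\in(k-T,k].\tag{6.4}$$

At $k=0$ we have $M_0=0$, and (6.4) is clear. Suppose that (6.4), the hypotheses of Lemma 3.2, $G_k>0$ and $\ell_{k+1}(x_k)<0$ hold at $x_k$, and that all claims hold for earlier iterations.

*(a) The line search.* Every $\ell_j(x_k)$ lies in $[-G_k-2M_k,M_k]$, so $0<a_k\le2G_k$. By Lemma 3.2(ii), objectives $*$, $k$ and $k-1$ pass (2.1) at all trial points in the ball $\|x\|\le\rho$.

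For objective $k+1$, consider the left side of (2.1) minus the right side, as a function of $\tau=vt$. This function is convex and starts at $-a_k$. Within the ball its slope lies in $[\Lambda,\Lambda+3]$. The ball contains all trial points with $\tau\le a_k/(\beta\Lambda)$. Hence $t_k<1$, the only possible blocker is $k+1$, and

$$\frac{\beta a_k}{2\Lambda}\le\tau_k\le\frac{a_k}\Lambda\le\frac{2G_k}\Lambda.\tag{6.5}$$

From Lemma 3.2(ii) and (2.1) we also get

$$2\tau_k\le G_k-G_{k+1}\le3\tau_k,\qquad M_{k+1}\le M_k+(1-\tfrac78\alpha)\tau_k.\tag{6.6}$$

These inequalities give the second part of (3.6) and the first part of (6.4) at $k+1$. Summing (6.6) from the last zero of $M$, and using $(1-6/\Lambda)^T\ge\frac12$, gives $M_{k+1}\le4TG_{k+1}/\Lambda$.

*(b) Steps are not too short.* Whenever $\tau_l\ge\kappa G_l/\Lambda$, we have $M_l\le4T\tau_l/\kappa$, and hence

$$\ell_{l+2}(x_{l+1})\le M_l-(\Lambda-1)\tau_l\le-\Lambda\tau_l/2.\tag{6.7}$$

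By (6.5), it follows that $\tau_{l+1}\ge\beta\tau_l/4$ for $l<k$.

Suppose $k\ge2$. Some $\ell_j(x_{k-2})$ is at most $-G_{k-2}/3$. Objective $j$ is the blocker at one of the iterations $k-2,k-1,k$. Until then $\ell_j$ rises by at most $4G_{k-2}/\Lambda$. At that iteration, therefore, $a\ge G_{k-2}/4$ and $\tau\ge\beta G_{k-2}/(8\Lambda)$. Thus
$$\tau_k\ge(\beta/4)^2\,\beta G_{k-2}/(8\Lambda)\ge\kappa G_k/\Lambda.$$
For $k=0,1$, the same bound follows from $a_0>G_0/4$.

Now (6.7) holds for $l=k$, so $\ell_{k+2}(x_{k+1})<0$. Objective $k+2$ is then not a maximizer at $x_{k+1}$, and $\Omega_{k+1}=\{*,k,k+1\}$.

*(c) $\phi_*$ returns to the top.* It remains to prove the last part of (6.4) at $k+1$. Suppose that $M_l>0$ for all $T$ indices $l\in(k+1-T,k+1]$. Then one objective $j\in\{0,1,2\}$ is a maximizer at two of these iterates, $x_{k_1}$ and $x_{k_2}$, with $k_2-k_1\ge T/3-1$.

Let $\bar\tau=G_{k_1}/\Lambda$. For $k_1\le l<k_2$ we have $\kappa\bar\tau/2\le\tau_l\le2\bar\tau$. Let $S_i$ be the sum of those $\tau_l$ for which the blocker is $i$, and let $S=S_0+S_1+S_2\le2T\bar\tau$. By Lemma 3.2(ii), the change $\Delta_i$ of $\ell_i$ from $x_{k_1}$ to $x_{k_2}$ satisfies

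$$|\Delta_i-\Lambda(S_i-S_{i-1})-3cS_i|\le\alpha S/16.\tag{6.8}$$

Since $|\Delta_i|\le3G_{k_1}$, this gives $|S_i-S_{i-1}|\le4\bar\tau$ for all $i$. Hence $3S_j\ge S-8\bar\tau$.

For the objective $j$ we have $\Delta_j=M_{k_2}-M_{k_1}$, so $|\Delta_j|\le4T\bar\tau$. Then (6.8) gives
$$|S_j-S_{j-1}|/\tau_{k_1}\le24T/(\kappa\Lambda).$$
But $(S_j-S_{j-1})/\tau_{k_1}$ is a sum of at most $T$ terms $\pm\beta^i$, with $i$ an integer and $\kappa/4\le\beta^i\le4/\kappa$. Such sums form a finite set that depends only on $T$ and $\beta$. For large $\Lambda$, it follows that $S_j=S_{j-1}$.

Combining (6.8) and (6.6), we now obtain
$$(c-\alpha/16)S-8\bar\tau\le\Delta_j\le(1-\tfrac78\alpha)S.$$
Since $c=1-\alpha/2$, this implies $\alpha S/4\le8\bar\tau$. On the other hand, $S\ge(T/3-1)\kappa\bar\tau/2$. The two bounds contradict the choice of $T$. □

### 6.3. Proof of Lemma 3.5.

Let $J=D_pF(0,0)$ and $N(p,t)=F(p,t)-Jp$. Choose $\theta\in(\beta,1)$ different from the moduli of the eigenvalues of $J$. Let $P_-$ and $P_+$ be the spectral projections for the eigenvalues of modulus less than and greater than $\theta$, respectively. On sequences with the norm $\sup_i\theta^{-i}\|f_i\|$, the operator
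$$(\mathcal Gf)_i=\sum_{l<i}J^{i-1-l}P_-f_l-\sum_{l\ge i}J^{i-1-l}P_+f_l$$
is bounded, negative powers being taken on the range of $P_+$. It satisfies $(\mathcal Gf)_{i+1}=J(\mathcal Gf)_i+f_i$.

We have $N(0,t)=O(t)$ and $D_pN(p,t)=O(\|p\|+t)$. So, for a suitable $C$ and all small $t$, the map $(p_i)\mapsto\mathcal G\big((N(p_i,\beta^it))_i\big)$ is a contraction of the ball of radius $Ct$ into itself. Its fixed point is the required sequence. □
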